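\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\SH}{\hat\Sigma_H}
\allowdisplaybreaks

\title{High dimensional minimaxity of the heuristic covariance estimator for matrix-variate data: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of $n$ subjects contributes a $p\times q$ matrix of measurements, the simplest estimator of the row covariance pools the $nq$ columns and ignores their dependence. Sun and Khare proved that this `heuristic' estimator is consistent in high dimensions when the row and column covariances have eigenvalues between $\tau$ and $1/\tau$. In fixed dimensions it is known to be inefficient. We determine when it is nevertheless asymptotically minimax over their class, with the exact constant, under a scale-free spectral loss. For fixed $\tau$ this happens if and only if $q/(np)\to\infty$. For $\tau\to0$ and $\tau q/(np)\to c$, it happens if and only if $c\ge1$. The transition is of third order: for $c\ge1/\sqrt2$ the data are worth $n^2p\{c+(1-c)_+^3/3\}$ independent observations, while the heuristic estimator extracts $n^2pc$. For smaller positive $c$ we give upper and lower bounds that differ by less than four percent.
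\end{abstract}

\section{Introduction}

In multi-tissue expression studies and multichannel recordings, a single observation is a matrix whose rows and columns are both correlated. The standard model takes $Y_1,\dots,Y_n$ to be independent $p\times q$ matrix normal variables with mean zero, row covariance $\Sigma$ and column covariance $\Psi$, so that $\operatorname{vec}(Y_i)\sim N(0,\Psi\otimes\Sigma)$. A scalar can be moved between the two factors, and we fix it by requiring $\tr\Psi=q$. Our target is $\Sigma$. Results for $\Psi$ follow by transposing the model.

Every column of every $Y_i$ has covariance proportional to $\Sigma$. This led Srivastava, von Rosen and von Rosen \cite{SVV} to the heuristic estimator
\[
\SH=\frac1{nq}\sum_{i=1}^nY_iY_i^\top .
\]
It is also known as the quadratic form or partial trace estimator \cite{LT,MH}, and it is the starting point of the Gemini method \cite{Zhou}. Sun and Khare \cite[Theorem 4.1]{SK} established its spectral norm convergence rate under two conditions. Their Assumption H1 keeps the eigenvalues of $\Sigma$ and $\Psi$ between $\tau$ and $1/\tau$. Their Assumption H2 amounts to $p=o(nq)$ and $q=o(np)$.

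Ignoring the dependence has a cost. The pooled columns behave like $n(\tr\Psi)^2/\tr\Psi^2$ independent vectors \cite{Efron}. For fixed $p$ and $q$, the maximum likelihood estimator recovers all $nq$, and $\SH$ is inefficient \cite{MH}. However, the likelihood achieves this by learning $\Psi$, which becomes impossible when $q$ is large. It is therefore natural to ask whether the heuristic estimator can be the best possible one under Assumption H1, and if so, exactly when. Rates cannot settle this question, because for fixed $\tau$ only a constant is at stake.

The \textbf{main contribution of this paper} is a necessary and sufficient condition. Put
\begin{equation}\label{k}
k=\frac{q}{\tau+\tau^{-1}-1}.
\end{equation}
In the worst case $\SH$ is worth $nk$ independent observations. We show that it is asymptotically minimax if and only if either $k/(np)\to\infty$, or $\tau\to0$ and $\lim k/(np)\ge1$. For fixed $\tau$, it is thus optimal exactly when the second half of Assumption H2 is reversed. For small $\tau$ there is a sharp threshold at $\tau q=np$.

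Our \textbf{second contribution} describes what happens below this threshold. The least favourable $\Psi$ has about $k$ large eigenvalues. If $k<np$, the corresponding columns of the stacked $np\times q$ data matrix leave $np-k$ directions uncovered. These directions carry information about $\Sigma$, however the small eigenvalues of $\Psi$ are arranged. We prove that for $\tau\to0$ and $k/(np)\to c\in[1/\sqrt2,1)$, the minimax gain over $\SH$ is asymptotically $n^2p(1-c)^3/3$ observations.

Section \ref{sec:minimax} states the characterization and proves sufficiency. Section \ref{sec:improve} treats the remaining regimes and proves necessity. Section \ref{sec:compare} compares the results with earlier work. Two general lemmas are proved in the Appendix.

\section{High-dimensional minimaxity of the heuristic estimator}\label{sec:minimax}

The data are $Y_i=\Sigma^{1/2}Z_i\Psi^{1/2}$, where the $Z_i$ have independent standard normal entries. Limits are taken along a sequence of problems $(n,p,q,\tau)$ with $p\ge2$. The sample size need not diverge, and $n=1$ is allowed.

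\medskip\noindent
\textit{Assumption} 1. The pair $(\Sigma,\Psi)$ belongs to
\[
\Theta(\tau)=\{\tau I\preceq\Sigma\preceq\tau^{-1}I,\quad \tau I\preceq\Psi\preceq\tau^{-1}I,\quad \tr\Psi=q\}.
\]
This is the closure of the class in \cite[Section 4]{SK}, except that $\tau$ may vary. Write $t_j=\tr\Psi^j$. Summing $(\psi-\tau)(\tau^{-1}-\psi)\ge0$ over the eigenvalues of $\Psi$, and noting that $\tau q\le k\le4\tau q/3$, gives
\begin{equation}\label{ranks}
t_1^2/t_2\ge k,\qquad t_1/\|\Psi\|\ge k/2 .
\end{equation}

\noindent
\textit{Assumption} 2. $k\to\infty$ and $\rho:=\sqrt{p/(nk)}\to0$.

\smallskip\noindent
The first condition removes rounding effects in the multiplicities of eigenvalues. The second makes $\SH$ uniformly consistent.

\medskip\noindent
\textit{Assumption} 3. $\tau\to\tau_*\in[0,1)$ and $k/(np)\to c\in[0,\infty]$.

\smallskip\noindent
The limits can be arranged by passing to a subsequence. The only restriction is that the class does not shrink to a point.

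\medskip
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $A^\circ$ for the traceless part of a square matrix. The loss is
\[
\ell(\hat\Sigma,\Sigma)=\min\big\{1,\ \|\{\log(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})\}^\circ\|\big\}.
\]
This relative spectral error ignores the arbitrary scale of $\Sigma$, and takes the same value for the corresponding precision matrices.

Let $\Sy_p$ be the space of traceless symmetric $p\times p$ matrices, of dimension $d=(p-1)(p+2)/2$. Let $G$ be centred Gaussian on $\Sy_p$ with $\Var\langle G,H\rangle=2\|H\|_F^2$, and put $g_p=\E\|G\|$. Then $g_p\asymp\sqrt p$, and $g_p\sim2\sqrt p$ as $p\to\infty$. The sample covariance of $N\gg p$ independent vectors has risk $(1+o(1))g_p/\sqrt N$; see (\ref{heur}) below. We therefore define the effective sample sizes
\[
N(\hat\Sigma)=\Big\{g_p\Big/\sup_{\Theta(\tau)}\E\,\ell(\hat\Sigma,\Sigma)\Big\}^2,\qquad N^*=\sup_{\hat\Sigma}N(\hat\Sigma),
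\]
where randomized estimators are allowed. An estimator is asymptotically minimax if $N(\hat\Sigma)\sim N^*$.

\begin{theorem}[Minimaxity of the heuristic estimator]\label{main}
Under Assumptions 1--3, $N(\SH)\sim nk$. Moreover, $\SH$ is asymptotically minimax if and only if
\begin{equation}\label{cond}
c=\infty,\qquad\text{or}\qquad \tau_*=0\ \text{ and }\ c\ge1 .
\end{equation}
\end{theorem}

We first collect some notation and tools. Put $m=np$ and $\beta=(m-1)(m+2)$. Write $\bar A=I_n\otimes A$, and let $\T(W)$ be the sum of the $n$ diagonal $p\times p$ blocks of an $m\times m$ matrix $W$. Thus $\langle\T(W),H\rangle=\langle W,\bar H\rangle$. Stacking the $Y_i$ gives the $m\times q$ matrix $X=\bar\Sigma^{1/2}Z\Psi^{1/2}$. Constants $C$ may change from line to line.

The Hanson--Wright inequality \cite{RV} and a net argument, as in \cite{SK}, show that for $Q\succeq0$, with probability at least $1-2e^{-u}$,
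\begin{equation}\label{HW}
\Big\|\sum_{i=1}^nZ_iQZ_i^\top-n(\tr Q)I\Big\|\le C\big\{\sqrt{n(p+u)}\,\|Q\|_F+(p+u)\|Q\|\big\}.
\end{equation}
Conjugation by $O(m)$, or by $SO(m)$ if $m\ge3$, acts irreducibly on $\Sy_m$. Hence a random symmetric matrix $A$ with conjugation-invariant law satisfies
\begin{equation}\label{iso}
\E\langle A,K\rangle^2=2\|K\|_F^2\,\E\|A^\circ\|_F^2/\beta,\qquad K\in\Sy_m .
\end{equation}

The next two lemmas turn variance and information calculations into sharp spectral norm bounds. For a centred random $V\in\Sy_p$, write $V_x=x^\top Vx$. Random variables $\kappa_{xy}$ form a \emph{Stein kernel} for $V$ if $\E[V_xf]=\sum_y\E[\kappa_{xy}\partial_yf]$ for smooth Lipschitz functions $f$ of finitely many $V_y$. Let $\mathcal N_\eta$ be an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points.

\begin{lemma}\label{compare}
Suppose that $V$ has the covariance of $\sigma G$, where $\sigma\sqrt p=O(\rho)$. If it has a Stein kernel with $p\,\E\max_{x,y\in\mathcal N_\eta}|\kappa_{xy}-\E\kappa_{xy}|=o(\rho^2)$ for each fixed $\eta$, then $\E\|V\|=\sigma g_p+o(\rho)$.
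\end{lemma}

\begin{lemma}\label{lower}
Let $N\asymp nk$. Draw $\theta$ with the law of $\rho^{3/4}G/\sqrt p$, put $\Sigma=e^\theta$, and draw $\Psi$ independently from a prior. Suppose that:
\begin{enumerate}
\item[(a)] with probability $1-o(\rho)$, $(\alpha\Sigma,\Psi/\alpha)\in\Theta(\tau)$ for some $\alpha>0$;
\item[(b)] with $\Psi$ integrated out, the density of $X$ is positive and smooth in $\theta$, with centred score, and its Fisher information at $\theta=0$ in any direction $H\in\Sy_p$ is at most $(1+o(1))N\|H\|_F^2/2$;
\item[(c)] some possibly randomized statistic $M\in\Sy_p$ has $\E\|M-\theta\|_F^2\le(2+o(1))d/N$.
\end{enumerate}
Then $N^*\le(1+o(1))N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The risk of $\SH$.} Let $U=(nt_1)^{-1}\sum_iZ_i\Psi Z_i^\top-I$. Then $\ell(\SH,\Sigma)=\|U^\circ\|+O(\|U\|^2)$, and $\E\|U\|^2\le C\rho^2$ by (\ref{ranks}) and (\ref{HW}). The matrix $U^\circ$ has the covariance of $\{t_2/(nt_1^2)\}^{1/2}G$. Gaussian integration by parts gives it the Stein kernel
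\[
\kappa_{xy}=\frac2{n^2t_1^2}\tr\Big\{(xx^\top)^\circ(yy^\top)^\circ\sum_iZ_i\Psi^2Z_i^\top\Big\}.
\]
The product $(xx^\top)^\circ(yy^\top)^\circ$ has nuclear norm at most one, and $t_4\le4t_1^4/k^3$. So (\ref{HW}) with $Q=\Psi^2$ gives $p\,\E\max|\kappa_{xy}-\E\kappa_{xy}|\le C\rho^3$. By Lemma \ref{compare},
\begin{equation}\label{heur}
\E\,\ell(\SH,\Sigma)=g_p\sqrt{t_2/(nt_1^2)}+o(\rho),
\end{equation}
uniformly over all $\Sigma$ and all $\Psi$ satisfying (\ref{ranks}).

Let $k_1=\lceil\tau q/(1+\tau)\rceil$ and $k_2=q-k_1$. Let $\Psi_*$ have the eigenvalues $\psi_1=(q-\tau k_2)/k_1$ and $\psi_2=\tau$, with multiplicities $k_1$ and $k_2$. Then $\tau\le\psi_1\le1/\tau$, $t_1=q$ and $t_1^2/t_2\sim k$. Together with (\ref{ranks}) and (\ref{heur}), this proves $N(\SH)\sim nk$.

\smallskip
\emph{Sufficiency.} Suppose first that $c=\infty$, or that $\tau_*=0$ and $c>1$. Then $k_1-m\asymp k$, and eventually $k_2\ge k_1$. We apply Lemma \ref{lower} with $N=nk$, taking $\Psi$ to be a uniformly random orthogonal conjugate of $\Psi_*$.

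Condition (a) follows from $\E\|\theta\|^4=O(\rho^3)$. For (c), take $M=\SH^\circ$. Since $\SH=e^{\theta/2}(I+U)e^{\theta/2}$,
\begin{equation}\label{local}
\|M-\theta-U^\circ\|\le Ce^{\|\theta\|}\|\theta\|(\|\theta\|+\|U\|).
\end{equation}
The right side is $O(\rho^{3/2})$ in $L^2$, whereas $\E\|U^\circ\|_F^2\sim2d/N\asymp p\rho^2$.

It remains to prove (b). At $\theta=0$, $R=XX^\top$ is distributed as $\psi_1A_1+\psi_2A_2$, with independent Wishart matrices $A_i\sim W_m(k_i,I)$. The gradient of the log density of $A_i$ is $-B_i/2$, where
\[
B_i=I-(k_i-m-1)A_i^{-1}.
\]
Moving $\theta$ in the direction $H$ moves $R$ with velocity $\dot R=(\bar HR+R\bar H)/2$. As in the proof of Stam's inequality \cite{Stam}, we share this velocity between the summands, setting $\dot A_i=\psi_ik_i\dot R/t_2$. This linear vector field has zero divergence because $\tr H=0$. The Wishart densities vanish on the boundary of the cone, so integration by parts gives, for test functions $f$,
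\[
\E\langle\nabla f(R),\dot R\rangle=\tfrac12\E\big[f(R)\langle\bar H,BR\rangle\big],\qquad B=\frac{\psi_1k_1B_1+\psi_2k_2B_2}{t_2}.
\]
The marginal density of $X$ depends only on $R$. Its score is therefore $\frac12\E[\langle\bar H,BR\rangle\mid R]$. Since $B_iA_i-A_i$ is a scalar matrix, we have, up to a multiple of $I$,
\begin{equation}\label{BR}
BR=\frac{t_1}{t_2}R+\mathcal E,\qquad
\mathcal E=\frac{\psi_1\psi_2k_1k_2}{t_2}(B_1-B_2)\Big(\frac{A_2}{k_2}-\frac{A_1}{k_1}\Big).
\end{equation}

Put $\nu_i=k_i-m$. The inverse Wishart moments \cite{vR} are $\E A_i^{-1}=I/(\nu_i-1)$ and $\E A_i^{-2}=(k_i-1)I/\{\nu_i(\nu_i-1)(\nu_i-3)\}$. They give $\E B_i=0$ and $\E\|B_i\|_F^2\le m(m+1)/(\nu_i-3)$. Also $\E\langle A_i,B_i\rangle=m(m+1)$ and $\E(A_i/k_i-I)^2=(m+1)I/k_i$. Hence, for $j\ne i$,
\begin{align*}
\E\|B_i(A_j/k_j-I)\|_F^2&\le\frac{m(m+1)^2}{k_j(\nu_i-3)},\\
\E\|B_i(A_i/k_i-I)\|_F^2&\le m(m+1)\Big\{\frac1{\nu_i-3}-\frac1{k_i}+\frac{m+1}{k_i^2}\Big\}.
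\end{align*}
Both bounds are $O(m^3/k^2)$. The scalar factor in $\mathcal E$ is $O(\tau k)$, so $\E\|\mathcal E\|_F^2=O(\tau^2m^3)$.

Now use Jensen's inequality, the identity $\E\langle\bar H,R\rangle^2=2nt_2\|H\|_F^2$, and (\ref{iso}) for the symmetric part of $\mathcal E$. The Fisher information is at most
\[
\frac{n\|H\|_F^2}2\Big(\frac{t_1}{\sqrt{t_2}}+C\tau\sqrt m\Big)^2=(1+o(1))\frac{nk\|H\|_F^2}2,
\]
because $\tau^2m/k\to0$. This proves (b), and so $N^*\sim nk$.

If $\tau_*=0$ and $c=1$, apply this result to the smaller class $\Theta((1+\eta)\tau)$ and let $\eta\downarrow0$. Necessity of (\ref{cond}) follows from Theorem \ref{improve} below.
\end{proof}

\section{Effective sample sizes below the threshold}\label{sec:improve}

The three cases below cover all sequences for which (\ref{cond}) fails.

\begin{theorem}[Gain over the heuristic estimator]\label{improve}
Suppose that Assumptions 1--3 hold.
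\begin{enumerate}
\item[(i)] If $c=0$, then $N^*/(nk)\to\tau_*+\tau_*^{-1}-1$, read as $\infty$ when $\tau_*=0$.
\item[(ii)] If $0<c<\infty$ and $\tau_*>0$, then $\liminf N^*/(nk)>1$.
\item[(iii)] If $0<c<1$ and $\tau_*=0$, then
\begin{equation}\label{sandwich}
c+\frac{1+3c}{(1+c)^3}\,\frac{(1-c)^3}3\le\liminf\frac{N^*}{n^2p}\le\limsup\frac{N^*}{n^2p}\le c+\frac{(1-c)^3}3 .
\end{equation}
If also $c\ge1/\sqrt2$, then $N^*/(n^2p)\to c+(1-c)^3/3$.
\end{enumerate}
\end{theorem}

Numerically, the ratio of the outer terms in (\ref{sandwich}) is largest near $c=0.27$, where it is about $1.039$. Since $\tau$ may tend to zero arbitrarily slowly, part (iii) also describes a fixed small $\tau$, up to an error that vanishes with $\tau$. In all three cases $n\to\infty$, because $\rho^2k/m=n^{-2}$.

\subsection{The case $c=0$}

We use three flip-flop steps \cite{WJS} on separate subsamples, after discarding columns as in \cite{FORW}. Put
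\[
\epsilon=\max(k/m,\rho^2)^{1/4},\qquad n_0=\lceil\epsilon n\rceil,\qquad l=\min(q,\lceil k/\epsilon\rceil).
\]
Then $\epsilon\to0$, $n_0\ge n^{3/4}$, $p=o(n_0k)$ and $l=o(n_0p)$. Let $Y_i'$ consist of the first $l$ columns of $Y_i$, and let $\Psi'$ be its column covariance. Compute the heuristic estimator $\tilde\Sigma$ from $n_0$ observations, and $\tilde\Psi=\sum Y_i'^\top\tilde\Sigma^{-1}Y_i'$ from another $n_0$.

Fix $\eta>0$ and apply (\ref{HW}) twice. Outside an event of probability $o(1/n)$, the eigenvalues of $\tilde\Sigma^{-1}\Sigma$ lie in $[1/2,2]$, and $\tilde\Psi^{-1/2}\Psi'\tilde\Psi^{-1/2}$ has condition number at most $1+\eta$. The latter matrix then satisfies (\ref{ranks}) with $l/(1+\eta)$ in place of $k$. Apply the heuristic estimator to the remaining matrices $Y_i'\tilde\Psi^{-1/2}$. Since $\sqrt{p/(nl)}\ge1/n$, (\ref{heur}) gives $N^*\ge(1-o(1))nl$ after letting $\eta\downarrow0$.

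If $\tau_*=0$, then $l/k\to\infty$. If $\tau_*>0$, then eventually $l=q$, and Lemma \ref{lower} with $\Psi=I$, $N=nq$ and (\ref{local}) gives the matching bound. This proves (i).

\subsection{Corrections to the heuristic estimator}

From now on we are in case (ii) or (iii), so $k\asymp m$ and $\rho\asymp1/n$. Define
\[
S=kXX^\top/\tr(XX^\top),
\]
and let $\hat\mu$ be the empirical law of its $m$ eigenvalues. When $\Sigma=I$, (\ref{HW}) shows that $\tr(XX^\top)\sim mq$ and $\|S\|\le L$ with probability $1-O(e^{-m})$, for some constant $L$.

Let $\mathcal K$ be the weakly compact set of probability measures on $[0,e^2L]$ with mean at least $c/2$. For $\mu\in\mathcal K$, let $T_b(\mu)$ be the integral of its quantile function over $[0,1-b]$, and put $\Delta(\mu)=c-\Var_\mu x$. Let $\mathcal P$ be the compact set of $\mu\in\mathcal K$ with mean $c$ and $\Delta(\mu)\ge0$ that also satisfy
\begin{align}
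\int(x-c)^3d\mu&\ge c+\frac{c(s-2)}{(s-1)^2}-4\Delta(\mu),\quad s=\tau_*+\tau_*^{-1},&&\text{in case (ii)},\label{third}\\
T_c(\mu)&\le(1-c)\Delta(\mu)&&\text{in case (iii)}.\label{tail}
\end{align}

\begin{lemma}\label{spectra}
Let $\Sigma=I$. Uniformly over the $\Psi$ allowed by Assumption 1, $\hat\mu$ approaches $\mathcal P$ in probability, and its variance is $k^2t_2/(mq^2)+o_P(1)$.
\end{lemma}

\begin{proof}
We may replace $S$ by $kXX^\top/(mq)$. The rows of $X$ are independent, and changing one row changes the distribution function of $\hat\mu$ by at most $2/m$. By bounded differences, $\hat\mu$ has deterministic limits $\mu$ along subsequences. It suffices to study these limits.

By Wick's formula, the mean, variance and third central moment of $\mu$ are the limits of $(k/q)^jt_j/m$ for $j=1,2,3$. Thus the mean is $c$, and $\Delta\ge0$ by (\ref{ranks}).

Write $s'=\tau+\tau^{-1}$ and $D=\sum_i(\psi_i-\tau)(\tau^{-1}-\psi_i)=(s'-1)q-t_2$, where the $\psi_i$ are the eigenvalues of $\Psi$. Then
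\[
t_3=s't_2-q-\sum_i\psi_i(\psi_i-\tau)(\tau^{-1}-\psi_i)\ge(s'^2-s'-1)q-2s'D .
\]
Since $k/q=1/(s'-1)$ and $(k/q)^2D/m\to\Delta$, this gives (\ref{third}).

In case (iii), let $1\ge y_1\ge\dots\ge y_q$ be the eigenvalues of $\tau\Psi$, and put $j=\lceil k\rceil\ge\sum y_i$. Then
\[
\sum_iy_i(1-y_i)\ge y_j\sum_{i\le j}(1-y_i)+(1-y_j)\sum_{i>j}y_i\ge\sum_{i>j}y_i ,
\]
and the left side is $m\Delta+o(m)$. Take $\Psi$ diagonal, and compress $S$ to the orthogonal complement of the $j$ columns of $X$ with largest variance. The trace of the compression bounds the sum of the $m-j$ smallest eigenvalues of $S$. Its expectation is $(1-c+o(1))\sum_{i>j}y_i$. This proves (\ref{tail}).
\end{proof}

A \emph{rule} consists of a polynomial $w$ and, optionally in case (iii), two numbers $0<b'<b<1$. In that case $q/m\to\infty$. Draw an independent standard Gaussian $q\times m$ matrix $\Xi$, and let $u_1,\dots,u_m$ be the Gram--Schmidt vectors of the columns of $X\Xi$. With $l=\lceil bm\rceil$, define
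\[
F=\sum_{j>l}(m+l+1-2j)u_ju_j^\top,\qquad W=m\,w(S)+F,\qquad V=\frac{\T(W)^\circ}{nm}.
\]
The weights in $F$ are a centred version of those of James and Stein \cite{JS}. To the rule we attach the continuous functions on $\mathcal K$
\begin{align*}
a(\mu)&=a_w(\mu)+\frac{(1-b)^3}3,\qquad a_w(\mu)=\frac12\iint(x+y)\frac{w(x)-w(y)}{x-y}\,d\mu(x)\,d\mu(y),\\
v(\mu)&=\Var_\mu w+\frac{(1-b)^3}3+\frac{2\|w'\|_\infty}{b-b'}T_{b'}(\mu),
\end{align*}
where the supremum norm is over $[0,e^2L]$. If the option is not used, $F$ and all terms involving $b$ are omitted. The rule $w(x)=x$ alone corresponds to $\SH$.

\begin{lemma}\label{expand}
Fix a rule. Let $X_*$ be a fixed $m\times q$ matrix of full rank with $\|S(X_*)\|\le L$, and let $O$ be uniform on $SO(m)$. A subscript $\theta\in\Sy_p$ denotes evaluation at $X=e^{\bar\theta/2}OX_*$. Uniformly in $X_*$ and $\|\theta\|\le1$,
\begin{gather}
\big(\E\|V_\theta-a(\hat\mu_\theta)\theta-V_0\|^2\big)^{1/2}\le C\|\theta\|(\|\theta\|+n^{-1}),\qquad \E\|V_0\|^2\le Cn^{-2},\label{lin}\\
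\E\|V_0\|_F^2\le\{v(\hat\mu_0)+o(1)\}\frac{2d}{nm},\qquad
\E\|V_0\|\le\big\{\sqrt{v(\hat\mu_0)}+o(1)\big\}\frac{g_p}{\sqrt{nm}}.\label{null}
\end{gather}
\end{lemma}

\begin{proof}
We condition on $\Xi$ until the last step. Concentration on $SO(m)$ \cite[Theorem 5.17]{Meckes} implies the following. For at most $e^{O(p)}$ functions $f$ of $O$, each $\lambda$-Lipschitz in Frobenius norm,
\begin{equation}\label{conc}
\big(\E\max|f-\E f|^2\big)^{1/2}\le C\lambda\sqrt{p/m}=C\lambda/\sqrt n .
\end{equation}

\emph{The statistic at $\theta=0$.} For a unit vector $x$ put $\Pi_x=I_n\otimes xx^\top$, so that $\|\Pi_x\|_F=\sqrt n$. Since $\|W_0\|\le Cm$, the function $x^\top V_0x=\langle W_0^\circ,\Pi_x\rangle/(nm)$ is centred and $C/\sqrt n$-Lipschitz. A net and (\ref{conc}) give $\E\|V_0\|^2\le Cn^{-2}$.

For an orthonormal basis $(A_i)$ of the skew-symmetric matrices, $\sum_i[A_i,[A_i,W]]=-mW^\circ$. Thus $x^\top V_0x$ is an eigenfunction of the Laplacian of $SO(m)$, and integration by parts gives the Stein kernel
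\[
\kappa_{xy}=\frac{\langle[W_0,\Pi_x],[W_0,\Pi_y]\rangle}{n^2m^3}.
\]
It is $C/(mn^{3/2})$-Lipschitz, so $p\,\E\max_{\mathcal N_\eta}|\kappa_{xy}-\E\kappa_{xy}|\le C_\eta n^{-3}$. By (\ref{iso}) and Lemma \ref{compare}, (\ref{null}) holds with $\|W_0^\circ\|_F^2/m^3$ in place of $v(\hat\mu_0)$.

\emph{Linearization.} We have $S_\theta=e^{\bar\theta/2}S_0e^{\bar\theta/2}/\gamma$, where
\[
\gamma=\tr(e^{\bar\theta}S_0)/k=1+\langle\theta,\T(S_0)^\circ\rangle/k+O(\|\theta\|^2).
\]
The previous step with $w(x)=x$ gives $\E\|\T(S_0)^\circ\|^2\le C$. So $\gamma-1$ is bounded in $L^2$ by $C\|\theta\|(\|\theta\|+n^{-1})$, and we may replace $\gamma$ by one in $V_\theta$. The eigenvalues of $S_\theta$ are within factors $e^{\pm2\|\theta\|}$ of those of $S_0$, so $a(\hat\mu_\theta)=a(\hat\mu_0)+O(\|\theta\|)$.

Let $P_j$ be the projection onto the span of $u_1,\dots,u_j$ at $\theta=0$. Summation by parts gives $F_0=\sum_j\alpha_jP_j$, where $\sum|\alpha_j|\le4m$ and
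\[
\sum_j\alpha_jj(m-j)=\|F_0\|_F^2=(m-l)\{(m-l)^2-1\}/3 .
\]
The projection onto the range of $e^{K/2}P_j$ is $P_j+\frac12[P_j,[P_j,K]]+O(\|K\|^2)$ in spectral norm. Thus, with $\gamma=1$, we have $W_\theta=W_0+\mathcal L[\bar\theta]+O(m\|\theta\|^2)$, where
\[
\mathcal L[K]=m\,Dw(S_0)\Big[\frac{KS_0+S_0K}2\Big]+\frac12\sum_j\alpha_j[P_j,[P_j,K]] .
\]
The remainder contributes $O(\|\theta\|^2)$ to $V_\theta$, since $\|\T(A)\|\le n\|A\|$.

The average of $\mathcal L$ over $O$ commutes with conjugation. It therefore acts on $\Sy_m$ as a scalar, equal to $2/\beta$ times the trace of the compression of $\mathcal L$ to $\Sy_m$. In an eigenbasis of $S_0$, with eigenvalues $x_i$, the first part of $\mathcal L$ multiplies $K_{ij}$ by
\[
m\,\frac{x_i+x_j}2\,\frac{w(x_i)-w(x_j)}{x_i-x_j}.
\]
The map $\frac12[P_j,[P_j,\cdot]]$ has trace $j(m-j)/2$. Hence the scalar is $m\,a(\hat\mu_0)+O(1)$, and $\T(\mathcal L[\bar\theta])^\circ/(nm)$ has mean $\{a(\hat\mu_0)+O(1/m)\}\theta$.

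Also, $\mathcal L[\bar\theta]$ is a linear combination of terms $OAO^\top\bar\theta\,OBO^\top$, with fixed contractions $A,B$ and coefficients of total size $O(m)$. So $\langle\Pi_x,\mathcal L[\bar\theta]\rangle/(nm)$ is $C\|\theta\|/\sqrt n$-Lipschitz. A net and (\ref{conc}) complete the proof of (\ref{lin}).

\emph{Averaging over $\Xi$.} Since $\tr F_0=0$ and $|w(x)-w(0)|\le\|w'\|_\infty x$,
\[
\frac{\|W_0^\circ\|_F^2}{m^3}\le\Var_{\hat\mu_0}w+\frac{(1-b)^3}3+\frac{2\|w'\|_\infty}m\tr\{(I-P_l)S_0\}.
\]
Order the $x_i$ decreasingly. The range finder bound \cite[proof of Theorem 10.5]{HMT} states that, for $2\le j\le l-2$,
\[
\E_\Xi\tr\{(I-P_l)S_0\}\le\frac{l-1}{l-j-1}\sum_{i>j}x_i .
\]
Taking $j=\lceil b'm\rceil$ and using Jensen's inequality proves (\ref{null}).
\end{proof}

Define
\[
\J(\mu)=\sup_{w\text{ polynomial}}\{2a_w(\mu)-\Var_\mu w\}.
\]
Put $\J^+(\mu)=\J(\mu)$ in case (ii), and $\J^+(\mu)=\J(\mu)+\mu(\{0\})^3/3$ in case (iii).

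\begin{proposition}\label{adapt}
$\liminf N^*/(n^2p)\ge\inf_{\mu\in\mathcal P}\J^+(\mu)$.
\end{proposition}

\begin{proof}
Fix $0<J<\inf_{\mathcal P}\J^+$. Each $\mu\in\mathcal P$ admits a rule with $2a(\mu)-v(\mu)>J$. Indeed, if $\mu$ has an atom at zero in case (iii), take $b'=1-\mu(\{0\})$, so that $T_{b'}(\mu)=0$, and take $b$ close to $b'$. Otherwise a polynomial suffices. The inequality persists in a neighbourhood of $\mu$, and there it implies $a>J/2$ and $v/a^2<1/J$.

Cover $\mathcal P$ by finitely many such neighbourhoods. On $\mathcal K\setminus\mathcal P$ use the rule $w(x)=x$, for which $a\ge c/2$. Let $(\chi_i)$ be a continuous partition of unity subordinate to this cover, and write $a_i,v_i,V^{(i)}$ for the corresponding quantities.

Use $\lceil\sqrt n\rceil$ observations to compute a heuristic pilot $\tilde\Sigma$. Removing them changes neither $c$ nor $n^2p$ to first order, so let $n$ now count the remaining observations. Multiply these on the left by $\tilde\Sigma^{-1/2}$. Their row covariance is then proportional to $e^\theta$ for some $\theta\in\Sy_p$. By (\ref{HW}), $\E\min(1,\|\theta\|^2)=O(n^{-3/2})$. From the transformed data compute
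\[
M=\sum_i\frac{\chi_i(\hat\mu)}{a_i(\hat\mu)}V^{(i)},\qquad \hat\Sigma=\tilde\Sigma^{1/2}e^M\tilde\Sigma^{1/2},
\]
with $M=0$ if $\hat\mu\notin\mathcal K$.

Given $\theta$, the stacked data are distributed, up to scale, as $e^{\bar\theta/2}OX_*$, where $X_*=Z\Psi^{1/2}$ is independent of $O$. The event $\{\|\theta\|\le1,\ \|S(X_*)\|\le L\}$ has probability $1-o(1/n)$, and we restrict expectations to it. The functions $\chi_i/a_i$ are uniformly continuous and $\sum\chi_i=1$. Lemma \ref{expand} therefore gives $\E\|M-\theta\|^2=O(n^{-2})$ and
\[
\E\|M-\theta\|\le\Big\{\E\sum_i\frac{\chi_i\sqrt{v_i}}{a_i}(\hat\mu_0)+o(1)\Big\}\frac{g_p}{\sqrt{nm}}\le\frac{(1+o(1))g_p}{\sqrt{nmJ}} .
\]
The last step uses Lemma \ref{spectra}, since the sum is continuous on $\mathcal K$ and at most $J^{-1/2}$ on $\mathcal P$. Finally, expanding $\log(e^{-\theta/2}e^Me^{-\theta/2})$ shows that
\[
\ell(\hat\Sigma,\Sigma)\le\|M-\theta\|+C(\|M\|^2+\|\theta\|^2).
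\]
The quadratic terms have expectation $o(1/n)$. All bounds are uniform over $\Theta(\tau)$.
\end{proof}

\subsection{Bounds for $\J$}

In case (ii), the choice $w(x)=x$ gives $\J\ge c+\Delta$ on $\mathcal P$. If $\Delta=0$, the choice $w(x)=x+\eta x^2$ gives
\[
\J(\mu)\ge c+2\eta\Big\{c-\int(x-c)^3d\mu\Big\}-O(\eta^2).
\]
By (\ref{third}), this exceeds $c$ for small $\eta<0$. As $\J$ is lower semicontinuous and $\mathcal P$ is compact, $\inf_{\mathcal P}\J>c$. Proposition \ref{adapt} now proves (ii).

Case (iii) needs a sharp inequality. The functional $\J$ is a multiplicative analogue of Voiculescu's free Fisher information, which is proportional to the integral of the cubed density \cite{Voi}. We adapt the Cauchy transform proof of that formula, for which see \cite[Chapter 8]{MS}.

\begin{lemma}\label{cubic}
Let $\mu\in\mathcal K$ and $\mu_0=\mu(\{0\})$. If $\phi\ge0$ is Lipschitz and compactly supported on $[0,\infty)$, with $\phi(0)=0$, then
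\[
\J(\mu)+\frac{\mu_0^3}3\ge\frac13+\int\phi\,d\mu-\frac1{3\pi}\int_0^\infty\phi(x)^{3/2}\frac{dx}x .
\]
\end{lemma}

\begin{proof}
Assume that $\J(\mu)<\infty$. Then $a_w^2\le\J\Var_\mu w$. So there is a centred $\xi\in L^2(\mu)$ with $\int\xi^2d\mu=\J$ and $a_w=\int\xi w\,d\mu$. By approximation, the last identity holds for complex $C^1$ functions $w$. Apply it to $h_z(x)=(z+x)/(z-x)$ for $z\notin[0,\infty)$, and put $h(z)=\int h_z\,d\mu$. Since
\[
(x+y)\frac{h_z(x)-h_z(y)}{x-y}=h_z(x)h_z(y)-1,
\]
we obtain
\begin{equation}\label{conj}
\int\xi h_z\,d\mu=\frac{h(z)^2-1}2 .
\end{equation}
Letting $z\uparrow0$ shows that $\xi(0)=\mu_0-1$ if $\mu_0>0$. The atom therefore contributes $\mu_0(1-\mu_0)^2$ to $\J$.

Fix $0<\eta<\pi$ and write $h(e^{t+i\eta})=A(t)-iB(t)$. Then
\[
B(t)=\int_{x>0}Q_\eta(t-\log x)\,d\mu(x),\qquad Q_\eta(u)=\frac{\sin\eta}{\cosh u-\cos\eta},\qquad\int Q_\eta=2(\pi-\eta).
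\]
The imaginary part of (\ref{conj}) reads $AB=\int_{x>0}\xi(x)Q_\eta(t-\log x)\,d\mu(x)$. The Cauchy--Schwarz inequality and integration over $t$ give
\[
\int A^2B\,dt\le2\pi\int_{x>0}\xi^2d\mu .
\]
Next apply Cauchy's theorem to $h(e^\zeta)^3$ on the strip $\eta\le\operatorname{Im}\zeta\le\pi$. This function is bounded, is real on the upper edge, and tends to $1$ and $(2\mu_0-1)^3$ at the right and left ends. Taking imaginary parts gives
\[
\int(3A^2B-B^3)\,dt=(\pi-\eta)\{1+(1-2\mu_0)^3\}.
\]
Combine the last two displays with Young's inequality $B^3/3\ge\phi(e^t)B-\frac23\phi(e^t)^{3/2}$, and let $\eta\downarrow0$. This yields
\[
\int_{x>0}\xi^2d\mu\ge\frac{1+(1-2\mu_0)^3}6+\int\phi\,d\mu-\frac1{3\pi}\int\phi^{3/2}\frac{dx}x .
\]
It remains to note that $\mu_0(1-\mu_0)^2+\{1+(1-2\mu_0)^3\}/6=(1-\mu_0^3)/3$.
\end{proof}

For $0<c\le1$, put $\phi_c(x)=\{-x^2+2(1+c)x-(1-c)^2\}_+$. The Marchenko--Pastur density $\sqrt{\phi_c(x)}/(2\pi x)$ has mass $c$, first moment $c$ and second moment $c+c^2$. Therefore
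\begin{equation}\label{MP}
\frac1{3\pi}\int\phi_c^{3/2}\frac{dx}x=\frac23(3c^2-c^3).
\end{equation}
Let $\mu\in\mathcal P$. Bound $\phi_c$ below by its quadratic on the top mass $c$ of $\mu$, and by zero on the rest. By (\ref{tail}),
\begin{align*}
\int\phi_c\,d\mu&\ge-(c^2+c-\Delta)+2(1+c)(c-T_c)-c(1-c)^2\\
&\ge3c^2-c^3+(2c^2-1)\Delta .
\end{align*}
When $c\ge1/\sqrt2$, Lemma \ref{cubic} thus gives
\[
\J^+(\mu)\ge\frac13+c^2-\frac{c^3}3=c+\frac{(1-c)^3}3 .
\]
For general $c\in(0,1)$, put $\alpha=2c/(1+c)$ and $\phi(x)=\alpha^2\phi_1(\alpha x/c)$. The first two moments of $\mu$ give $\int\phi\,d\mu\ge2\alpha^3$. By (\ref{MP}) with $c=1$, the subtracted term in Lemma \ref{cubic} is $4\alpha^3/3$. Hence
\[
\J^+(\mu)\ge\frac13+\frac{2\alpha^3}3=c+\frac{1+3c}{(1+c)^3}\,\frac{(1-c)^3}3 .
\]
With Proposition \ref{adapt}, these inequalities prove both lower bounds on $N^*$ in (iii).

\subsection{A prior for the cubic term}

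It remains to prove the last inequality in (\ref{sandwich}). We construct a prior under which each later column is a random combination of earlier columns plus a much smaller innovation. The combination hides the innovation inside the span of those earlier columns.

Fix $c'\in(c,1)$, an integer $r\ge2$, and $\eta>0$ small in terms of $c'/c-1$. Put
\[
l_i=\lceil m\{c'+i(1-c')/r\}\rceil\quad(0\le i<r),\qquad l_r=2m,\qquad l_{r+1}=q .
\]
Block $0$ consists of the first $l_0$ columns. For $i\ge1$, block $i$ consists of columns $l_{i-1}+1,\dots,l_i$. Let $D$ be diagonal with entry $\sigma_i$ on block $i$. Let $B$ be a $q\times q$ matrix whose entries are zero, except that each column in block $i\ge1$ has independent $N(0,s_i^2)$ entries in its first $l_{i-1}$ positions. Here
\[
\sigma_i^2=\tau^{i/(4r)},\quad s_i^2=\eta^2/m\quad(i\le r),\qquad \sigma_{r+1}^2=2\tau m/q,\quad s_{r+1}^2=\eta^2/q .
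\]
Put $R=D(I-B)^{-1}$ and $\Psi=(q/l_0)R^\top R$. We check the conditions of Lemma \ref{lower}.

\smallskip
\emph{Condition (a).} With probability $1-O(e^{-m})$ we have $\|B\|\le C\eta$, for an absolute constant $C$. The singular values of $R$ are then within factors $1+O(\eta)$ of those of $D$. Since $\tr D^2=l_0+o(m)$, the extreme eigenvalues of $q\Psi/\tr\Psi$ are
\[
\{1+O(\eta)+o(1)\}\frac c{c'\tau}\qquad\text{and}\qquad\{1+O(\eta)+o(1)\}\frac{2\tau}{c'} .
\]
Both lie in $[\tau,1/\tau]$. The factor $\tr\Psi/q=1+O(\eta)+o(1)$ can be absorbed into $\Sigma$. On the same event, $t_1^2/t_2=\{1+O(\eta)+o(1)\}c'm$.

\smallskip
\emph{Condition (b).} After division by $\sqrt{q/l_0}$, the data satisfy $X=XB+\bar\Sigma^{1/2}ZD$. Given the earlier blocks $X_{<i}$, the columns of block $i$ are therefore independent
\[
N(0,\ s_i^2X_{<i}X_{<i}^\top+\sigma_i^2\bar\Sigma)
\]
vectors. At $\Sigma=I$, each of them contributes the Fisher information
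\[
\frac12\E\tr(\Lambda_i\bar H\Lambda_i\bar H)\le\frac{n\|H\|_F^2}2\,\frac{\E\{(\tr\Lambda_i)^2+\tr\Lambda_i^2\}}\beta,\qquad
\Lambda_i=\Big(I+\frac{s_i^2}{\sigma_i^2}X_{<i}X_{<i}^\top\Big)^{-1}.
\]
The inequality holds because $\Lambda_i$ has a conjugation-invariant law, and the positive operator $K\mapsto\Lambda_iK\Lambda_i$ on symmetric matrices has trace $\{(\tr\Lambda_i)^2+\tr\Lambda_i^2\}/2$.

Now $X_{<i}X_{<i}^\top\succeq\sigma_{i-1}^2(1+\|B\|)^{-2}Z_{<i}Z_{<i}^\top$. Writing $\dagger$ for the pseudoinverse, we get
\[
\tr\Lambda_i\le(m-l_{i-1})_++\frac{\sigma_i^2(1+\|B\|)^2}{s_i^2\sigma_{i-1}^2}\tr(Z_{<i}Z_{<i}^\top)^\dagger .
\]
The last trace is independent of $B$. It is bounded in $L^2$ by the inverse Wishart moments, since $|l_{i-1}-m|\asymp m$. The second term is thus $o(m)$ in $L^2$ for $i\le r$, and $O(m\tau^{3/4})$ for $i=r+1$.

Use $\tr\Lambda_i^2\le m$ for $i\le r$, and $\tr\Lambda_{r+1}^2\le(\tr\Lambda_{r+1})^2$. The total information, divided by $n\|H\|_F^2/2$, is at most
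\[
l_0+\sum_{i=1}^r(l_i-l_{i-1})\Big(1-\frac{l_{i-1}}m\Big)^2+o(m)+O(q\tau^{3/2})
\le m\Big\{c'+\frac{(1-c')^3}3+\frac Cr+o(1)\Big\}.
\]
Let $c'\downarrow c$, $r\to\infty$ and $\eta\downarrow0$ sufficiently slowly along the sequence. Then (a) and (b) hold with $N=nm\{c+(1-c)^3/3\}$.

\smallskip
\emph{Condition (c).} Use the rule $w(x)=x$ with $b'=c$ and $b\in(c,1)$, and put $M=V/a(\hat\mu)$. Here $a(\hat\mu)=k/m+(1-b)^3/3$ is deterministic, and $\|M\|\le Cp$ always. We may thus ignore the events $\|B\|>C\eta$, $\|\theta\|>1$ and $\|S_0\|>L$, whose probabilities are exponentially small in $m$.

Since $t_1^2/t_2\sim k$, Lemma \ref{spectra} and (\ref{tail}) give $\Delta(\hat\mu_0)\to0$ and $T_c(\hat\mu_0)\to0$ in probability. Thus $v(\hat\mu_0)\to c+(1-b)^3/3$, and Lemma \ref{expand} gives
\[
\E\|M-\theta\|_F^2\le\frac{(2+o(1))d}{nm\{c+(1-b)^3/3\}} .
\]
Letting $b\downarrow c$ slowly proves (c). Lemma \ref{lower} completes the proof of Theorem \ref{improve}, and with it that of Theorem \ref{main}. \qed

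\section{Comparison with previous results}\label{sec:compare}

\subsection{Results for the heuristic estimator}

The theorem of Sun and Khare \cite{SK} gives an upper bound on the rate of $\SH$. Their assumptions correspond to $\tau_*=\tau>0$ and $c=0$. In that setting, with $q\to\infty$, Theorem \ref{improve}(i) shows that the worst-case risk of $\SH$ under our loss is asymptotically $(\tau+\tau^{-1}-1)^{1/2}$ times the minimax risk.

The variance inflation $q\tr\Psi^2/(\tr\Psi)^2$ behind this factor appears in Efron \cite{Efron} and in McCormack and Hoff \cite[Lemma 3]{MH}. The latter authors use it to prove inefficiency in fixed dimensions, and they propose a rescaled estimator that removes it. Theorem \ref{main} shows that under (\ref{cond}) no estimator can reduce the worst-case inflation. The proof for $c>1$ uses a single spectrum, so knowing the eigenvalues of $\Psi$ would not help there.

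\subsection{Results without eigenvalue conditions}

Franks, Oliveira, Ramachandran and Walter \cite{FORW} identify $n\min(q,np)$ as the order of the effective sample size for unrestricted $\Psi$, up to logarithmic factors. He and Cheng \cite{HC} obtain the optimal rate without logarithms for the maximum likelihood estimator of the larger factor. Gerard and Hoff \cite{GH} construct equivariant minimax estimators of the full Kronecker product. These results concern the unrestricted model and do not give constants over $\Theta(\tau)$. In particular, they do not decide whether $\SH$ can be improved when $\tau q\asymp np$, where its order agrees with the unrestricted one.

Two constants remain undetermined here: the limit of $N^*/(nk)$ in Theorem \ref{improve}(ii), and the exact value within (\ref{sandwich}) for $c<1/\sqrt2$. We do not claim that $1/\sqrt2$ is the end of the range of the cubic formula. The estimator in Proposition \ref{adapt} is selected by compactness, and we have not studied its finite-sample behaviour.

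\section*{Appendix: Proofs of Lemmas \ref{compare} and \ref{lower}}

\begin{proof}[Proof of Lemma \ref{compare}]
We use the interpolation of \cite{Cha} in the Stein kernel form of \cite{NPV}. For $\lambda>0$ let
\[
\Phi(V)=\lambda^{-1}\log\sum_{x\in\mathcal N_\eta}(e^{\lambda V_x}+e^{-\lambda V_x}).
\]
This differs from $\max_{\mathcal N_\eta}|V_x|$ by at most $p\log(6/\eta)/\lambda$, and $\sum_{x,y}|\partial_{xy}\Phi|\le2\lambda$. Take $G$ independent of $V$ and its kernel. The two Stein identities give
\[
\Big|\frac d{dt}\E\,\Phi(\sqrt t\,V+\sqrt{1-t}\,\sigma G)\Big|
=\frac12\Big|\sum_{x,y}\E\big[(\kappa_{xy}-\E\kappa_{xy})\partial_{xy}\Phi\big]\Big|
\le\lambda\,\E\max|\kappa_{xy}-\E\kappa_{xy}| .
\]
Optimizing over $\lambda$ shows that $\E\max_{\mathcal N_\eta}|V_x|=\sigma\E\max_{\mathcal N_\eta}|G_x|+o(\rho)$. For symmetric $A$, the maximum of $|x^\top Ax|$ over the net lies between $(1-2\eta)\|A\|$ and $\|A\|$. Now let $\eta\downarrow0$.
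\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Conditions (b) and (c) say that the van Trees inequality \cite{GL} is nearly an equality. We show that this forces the posterior to be nearly Gaussian. Auxiliary randomization is included in the data, which does not change the information.

The model is equivariant under $X\mapsto\bar AX$. Hence the information at $\theta$ in direction $H$ equals the information at zero in the traceless direction $\int_{-1/2}^{1/2}e^{u\theta}He^{-u\theta}du$. This direction has Frobenius norm at most $e^{\|\theta\|}\|H\|_F$, and $\E e^{2\|\theta\|}\to1$. The Fisher information of the prior has trace $dp/(2\rho^{3/2})=o(dN)$.

Put $\omega=2/N$, and let $\xi$ be the gradient in $\theta$ of the log posterior density. The preceding bounds give $\E\|\xi\|_F^2\le(1+o(1))d/\omega$. Integration by parts in $\theta$ gives $\E\langle\xi,\theta-M\rangle=-d$. With (c), it follows that
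\[
\E\|\xi+(\theta-M)/\omega\|_F^2=o(d/\omega).
\]
The left side is the expected Fisher information $I$ of the posterior relative to the Gaussian law with mean $M$ and covariance $\omega\,\mathrm{Id}$ on $\Sy_p$. The logarithmic Sobolev and transportation inequalities \cite{Gross,Tal} for this law state that $W_2^2\le2\omega\,\mathrm{KL}\le\omega^2I$. We can therefore couple $\theta$ with a copy $G'$ of $G$, independent of the data, so that
\[
\E\|\theta-M-G'/\sqrt N\|_F^2=o(d\omega)=o(p\rho^2).
\]

Let $\hat\Sigma$ be any estimator, and put $\hat\theta=(\log\hat\Sigma)^\circ$. Operator monotonicity of the logarithm gives $\ell(\hat\Sigma,e^\theta)\ge\min(1,\|\hat\theta-\theta\|)$. Let $\|A\|_{(\eta)}$ be the average of the $\lceil\eta p\rceil$ largest singular values of $A$. This is a norm, bounded by both $\|A\|$ and $\|A\|_F/\sqrt{\eta p}$. For fixed $\eta$,
\begin{align*}
\E\,\ell(\hat\Sigma,e^\theta)&\ge\E\min\big(1,\|M-\hat\theta+G'/\sqrt N\|_{(\eta)}\big)-o(\rho)\\
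&\ge\E\min\big(1,\|G'\|_{(\eta)}/\sqrt N\big)-o(\rho)=\E\|G\|_{(\eta)}/\sqrt N-o(\rho).
\end{align*}
The second step applies, conditionally on the data, Anderson's inequality \cite{And}: translating a symmetric convex set cannot increase its centred Gaussian measure.

As $\eta\downarrow0$, $\E\|G\|_{(\eta)}/g_p\to1$ uniformly in $p$. For large $p$ this follows from the semicircle law and $g_p\sim2\sqrt p$, and for $p\le1/\eta$ the ratio equals one. The Bayes risk is thus at least $(1-o(1))g_p/\sqrt N$. The loss is bounded and scale-free, so by (a) the same bound holds for the maximum risk over $\Theta(\tau)$.
\end{proof}

\end{document}
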